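# The cost of bounding a brokerage fee: sharp rates for a client with a nonlinear valuation of a private signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvarez and Nadtochiy proved the existence of an optimal brokerage fee for a client with a private Brownian signal $W$, assuming that the set of contracts is compact. We study what happens without this assumption. We use their model, with the client's gain per unit of inventory changed from $W_t$ to $\mu(W_t)$, where $\mu$ is a difference of convex functions of polynomial growth. Trading rates lie in a bounded interval with zero in its interior. Among square integrable fees, an optimum exists if and only if $\mu$ is a polynomial of degree at most two, a case that includes the original model. Otherwise, limiting the standard deviation of the fee (at zero trading rate) to $K$ has a positive cost. This cost is $\exp(-(c+o(1))K^2)$, with an explicit $c$, if $\mu$ is cubic. It is $K^{-2-4/(d-3)+o(1)}$ if $\mu$ is a polynomial of degree $d\ge4$, and $K^{-2+o(1)}$ if $\mu$ is not a polynomial. The last two rates also hold for Lipschitz fees bounded by $K$.

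## 1 Introduction

In a principal-agent problem, one party commits to a payment rule and the other then acts in his own interest. In continuous time, the methods of [8], [16], [5] turn this into a stochastic control problem, provided that the payment may depend on the state processes that the agent observes. If the agent also sees a private signal, the payment must satisfy a measurability constraint that these methods do not handle.

General existence theorems for optimal contracts rely on some form of compactness: see [10] for one-period models, and [11] for a relaxed formulation in continuous time with a priori bounds on the controls. Alvarez and Nadtochiy [1] allow a private signal and obtain an optimal contract in a compact set of continuous contracts. They leave open existence without compactness, as well as the form of the optimal fee in their brokerage model. Optimal contracts are known to fail to exist for other reasons, such as the agent's risk aversion [14] or a nonconcave utility of the principal [9, Example 3.3].

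Here both parties are risk neutral, and the private signal is the only obstacle. We take the brokerage model of [1, Section 5], with trading rates in $[L,U]$ and $L<0<U$, and make one change. The client earns $\mu(W_t)$ per unit of inventory, where $\mu$ is a difference of convex functions of polynomial growth. The original model is $\mu(w)=w$. The term $\mu(w)-w$ is a benefit of holding the asset that does not pass through its price, such as a hedging benefit.

If the fee could depend on $W$, a proportional sharing rule would attain the first-best value for every $\mu$. When it cannot, let $\ell(K)$ be the gap to the first-best value among fees of standard deviation at most $K$, computed at zero trading rate. Theorem 3 gives the following.

| $\mu$ | $\ell(K)$ as $K\to\infty$ |
|---|---|
| polynomial of degree at most $2$ | zero for large $K$ |
| polynomial of degree $3$ | $\exp(-(c+o(1))K^2)$, with $c$ explicit |
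| polynomial of degree $d\ge4$ | $K^{-2-4/(d-3)+o(1)}$ |
| not a polynomial | $K^{-2+o(1)}$ |

Thus the original model has an optimum among all square integrable fees, but the model with $\mu(w)=w+\delta\sin w$ has none, however small $\delta\neq0$ is. Fees of infinite variance are not considered in this paper.

The obstruction sits at the terminal time. Prices observed during the last $u$ units of time carry Fisher information of order $u$ about the signal, so estimating a polynomial of degree $d$ from them requires variance of order $u^{-d}$. The broker has a second source of information, since she can force the client to reveal the signal through his trades. We call this an audit. Audits distort trading, and the exponents above come from the best combination of the two sources.

Several ingredients have precedents. In static models, a public signal correlated with the agent's type can allow the principal to reach or approach the first best [15], [4], [13]. Undoing observation noise by deconvolution, as we do for polynomial $\mu$, is the idea of [3]. Lemma 3 is a Gaussian form of Bhattacharyya's variance bound [2]. The audits use mixtures of threshold bets, as in the theory of scoring rules [17], together with the usual chattering approximation of a relaxed control. To our knowledge, the existence threshold and the matching rates are new.

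Section 2 formulates the problem and solves the client's part of it. Section 3 proves the lower bounds, and Section 4 constructs fees that match them. Section 5 draws the conclusions for existence and for the compact sets used in [1].

## 2 Formulation of the brokerage problem

Fix $T,\sigma,\epsilon,\phi_a,\phi_p>0$, bounds $L<0<U$, and a reservation value $R_a\in\mathbb R$. Put $\phi:=\phi_a+\phi_p$ and $\lambda:=\phi_p/\phi$. Let $W,\tilde B,\hat B$ be independent standard Brownian motions under $\mathbb P$. The price and the inventory are
$$P_t=\int_0^tW_s\,ds+\sigma\tilde B_t,\qquad Z_t=\epsilon\hat B_t .$$
The client's filtration $\mathbb F$ is generated by $(P,Z,W)$, and the broker's filtration $\mathbb G$ by $(P,Z)$. Both are augmented. We also use $\bar{\mathcal G}_t:=\mathcal G_t\vee\sigma(P)$ and $\bar{\mathcal F}_t:=\mathcal F_t\vee\sigma(P,W)$, which contain the whole paths of the indicated processes. The process $\hat B$ is a Brownian motion in all four filtrations.

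The set $\mathcal D$ of trading rates consists of all $\mathbb F$-progressive processes with values in $[L,U]$. For $\pi\in\mathcal D$, let $M^\pi$ be the stochastic exponential of $\epsilon^{-2}\int\pi\,dZ$, and let $\mathbb E^\pi$ be the expectation under $M^\pi_T\,d\mathbb P$. Under this measure $Z$ has drift $\pi$, and the law of $(P,W)$ is unchanged. Each positive or negative moment of $M_T^\pi$ is bounded uniformly in $\pi$.

**Assumption 1.** The function $\mu:\mathbb R\to\mathbb R$ is a difference of two convex functions of polynomial growth.

This assumption is in force throughout. We set $\deg\mu:=\infty$ if $\mu$ is not a polynomial.

**Definition 1.** A fee is a $\mathcal G_T$-measurable random variable $\xi\in L^2(\mathbb P)$.

The client's value and the broker's objective are
$$V_a(\xi):=\sup_{\pi\in\mathcal D}\mathbb E^\pi\Big[-\xi+\int_0^T\big(Z_t\mu(W_t)-\phi_a\pi_t^2\big)dt\Big],\qquad J_p(\xi):=\mathbb E^{\pi^\xi}\Big[\xi-\phi_p\int_0^T(\pi^\xi_t)^2dt\Big].$$
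Here $\pi^\xi$ is the client's optimal response, which is shown below to exist and be unique. The broker maximizes $J_p(\xi)$ subject to $V_a(\xi)\ge R_a$.

The symbols $\mathbb E$, $\operatorname{Var}$ and $\|\cdot\|_m$ refer to $\mathbb P$. For a process, $\|\cdot\|_{m,I}$ is the norm of $L^m(I\times\Omega)$, and $\mathbb H^2$ is the space of square integrable $\mathbb F$-progressive processes. Conditional expectations of processes are taken in progressive versions. Constants $C$ may depend on the model and on the exponents $d,\eta,m$ that are fixed at the time, but not on $\xi$, $K$ or $u$.

Let $\mathcal N$ be the space of random variables $c+\int_0^T\alpha\,dW+\int_0^T\tilde\alpha\,d\tilde B$ with $c\in\mathbb R$ and $\alpha,\tilde\alpha\in\mathbb H^2$. It contains every square integrable function of $(P,W)$. Its elements are orthogonal to $\int_0^T\Lambda\,dZ$ for all $\Lambda\in\mathbb H^2$. In particular, their expectation $\mathbb E^\pi$ does not depend on $\pi$.

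The marginal value of a share is
$$G_t:=\mathbb E\Big[\int_t^T\mu(W_s)\,ds\,\Big|\,\mathcal F_t\Big]=:g(t,W_t),\qquad \|G_t\|_m\le C(T-t).\tag{1}$$
Since $G+\int_0^\cdot\mu(W_s)ds$ is a martingale driven by $W$, integration by parts gives
$$\int_t^T(Z_s-Z_t)\mu(W_s)\,ds-\int_t^TG_s\,dZ_s\in\mathcal N,\tag{2}$$
with mean zero. Hence $\mathbb E^\pi\int_0^TZ_t\mu(W_t)dt=\mathbb E^\pi\int_0^T\pi_tG_t\,dt$.

Let $\Pi$ be the projection onto $[L,U]$, and let $H(y):=\max_{x\in[L,U]}(xy-\phi_ax^2)$. The function $H$ is Lipschitz, $H(0)=0$, and the maximizer is $\Pi(y/2\phi_a)$. The next lemma is the standard description of the agent's response (cf. [5]).

**Lemma 1.** *For $\chi\in L^2(\mathcal F_T)$ and $F\in\mathbb H^2$, there is a unique $q=q(\chi,F)\in\mathbb H^2$ such that*
$$\chi+\int_0^TH(F_t+q_t)\,dt-\int_0^Tq_t\,dZ_t\in\mathcal N.\tag{3}$$
*It satisfies $\|q(\chi,F)-q(\chi',F)\|_{\mathbb H^2}\le C\|\chi-\chi'\|_2$, with $C$ independent of $F$. The unique maximizer of $\mathbb E^\pi[\chi+\int_0^T(\pi_tF_t-\phi_a\pi_t^2)dt]$ over $\mathcal D$ is $\Pi((F+q)/2\phi_a)$.*

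*Proof.* Condition (3) says that $q$ is the $dZ$-integrand of a square integrable solution to the backward SDE with terminal value $\chi$ and driver $H(F_t+q)$. A backward SDE with a Lipschitz driver and square integrable data has a unique such solution. The solution is Lipschitz in the terminal value, with a constant depending only on $T$ and on the Lipschitz constant of the driver [6, Theorem 2.1 and Proposition 2.1]. Applying $\mathbb E^\pi$ to (3) shows that the objective equals a constant minus
$$\mathbb E^\pi\int_0^T\big(H(F_t+q_t)-\pi_t(F_t+q_t)+\phi_a\pi_t^2\big)dt.$$
The integrand is nonnegative and vanishes only at the stated maximizer. ∎

Taking $(\chi,F)=(-\xi,G)$ defines $\pi^\xi$. The total surplus $\Sigma(\pi):=\mathbb E^\pi\int_0^T(\pi_tG_t-\phi\pi_t^2)dt$ is maximized by $\pi^*:=\Pi(G/2\phi)$. Define the first-best value $V^*:=\Sigma(\pi^*)-R_a$ and the loss $\Delta(\xi):=\Sigma(\pi^*)-\Sigma(\pi^\xi)$. Then
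$$J_p(\xi)=V^*-\Delta(\xi)-(V_a(\xi)-R_a).\tag{4}$$
As the law of $W$ does not depend on $\pi$, we have $\Delta(\xi)=\mathbb E^{\pi^\xi}\int_0^Tf_t(\pi_t^\xi)dt$, where $f_t(x):=\pi_t^*G_t-\phi(\pi^*_t)^2-xG_t+\phi x^2$. For $x\in[L,U]$ and $e\in\mathbb R$,
$$\phi(x-\pi_t^*)^2\le f_t(x)\le C(1+|G_t|),\qquad f_t\big(\Pi(G_t/2\phi+e)\big)\le C\min(e^2,|e|).\tag{5}$$
For the last bound, note that $x=\Pi(G_t/2\phi+e)$ minimizes $f_t(x)-2\phi ex$ on $[L,U]$, so that $f_t(x)\le2\phi e(x-\pi_t^*)$.

Adding a constant to $\xi$ changes neither $\Delta(\xi)$ nor the variance, so we can always arrange that $V_a(\xi)=R_a$. We study
$$\ell(K):=V^*-\sup\{J_p(\xi):\ V_a(\xi)\ge R_a,\ \operatorname{Var}\xi\le K^2\}=\inf\{\Delta(\xi):\ \operatorname{Var}\xi\le K^2\}$$
and
$$\ell_b(K):=V^*-\sup\{J_p(\xi):\ V_a(\xi)\ge R_a,\ |\xi|\le K,\ \xi\text{ Lipschitz in }(P,Z)\}.$$
Lipschitz continuity refers to the uniform norm, with any constant. Clearly $\ell\le\ell_b$.

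**Remark 1.** If the signal were contractible, the payment $\lambda\int_0^TZ_t\mu(W_t)dt$ would make the client's objective equal to $(1-\lambda)\Sigma(\pi)$. The loss would then be zero for every $\mu$.

**Lemma 2.** *Any two fees satisfy $|\Delta(\xi)-\Delta(\xi')|\le C\|\xi-\xi'\|_2$.*

*Proof.* By Lemma 1, the responses satisfy $\|\pi-\pi'\|_{\mathbb H^2}\le C\|\xi-\xi'\|_2$. Their densities $M,M'$ satisfy $\|\log M-\log M'\|_2\le C\|\pi-\pi'\|_{\mathbb H^2}$ and $|M-M'|\le(M+M')|\log M-\log M'|$. Hölder's inequality and (1) now give $|\Sigma(\pi)-\Sigma(\pi')|\le C\|\pi-\pi'\|_{\mathbb H^2}$. ∎

## 3 Lower bound on the broker's loss

We test the client's optimality condition (3) against processes that the broker can hardly predict, even after she has seen all prices.

Let $\bar W_t:=\mathbb E[W_t|\mathcal G_t]$. By the Kalman-Bucy theory [12, Chapter 10], $W_t-\bar W_t$ is Gaussian, is independent of $\mathcal G_t$, and has variance $v_t=\sigma\tanh(t/\sigma)$. For $t>0$ put
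$$N_t:=\frac{W_t-\bar W_t}{\sqrt{v_t}},\qquad \rho_t:=\frac{\sqrt{v_T(T-t)}}{\sigma}.$$
Let $h_j$ be the Hermite polynomials, orthonormal for the standard normal law. We use Mehler's formula: $\mathbb E[h_j(X)|Y]=\varrho^jh_j(Y)$ for jointly Gaussian standard normal $X,Y$ with correlation $\varrho$.

**Definition 2.** A process $\Lambda\in\mathbb H^2$ is a test process of order $d\ge1$ if $\mathbb E[\Lambda_th_j(N_t)|\mathcal G_t]=0$ for $0\le j<d$ and a.e. $t$.

The following Gaussian computation is deferred to the Appendix.

**Lemma 3.** *A test process of order $d$ satisfies $\|\mathbb E[\Lambda_t|\bar{\mathcal G}_t]\|_2\le\rho_t^d\|\Lambda_t\|_2$ for a.e. $t$.*

A small loss says little about the client's incentives on the set where his rate is at $L$ or $U$. We therefore need test processes that avoid a given small set.

**Lemma 4.** *For every $d\geq1$ and every $\mathbb F$-progressive set $A$, there is a test process $\Lambda^A$ of order $d$ that vanishes outside $A$ and satisfies*
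$$|\Lambda^A_t|\le C(1+|N_t|)^d,\qquad \|\Lambda_t^A-h_d(N_t)\|_2\le C\,\mathbb P(A_t^c)^{1/4}.$$
*The constant depends only on $d$.*

*Proof.* Let $p_t:=\mathbb P(A_t^c|\mathcal G_t)$ and $Q_{ij}:=\mathbb E[1_{A_t}h_i(N_t)h_j(N_t)|\mathcal G_t]$ for $i,j\le d$. The conditional Cauchy-Schwarz inequality gives $|Q_{ij}-1_{\{i=j\}}|\le C\sqrt{p_t}$. Hence there is $p_0=p_0(d)>0$ such that, on $\{p_t\le p_0\}$, the system $\sum_{j<d}Q_{ij}x_j=Q_{id}$, $i<d$, has a unique solution, and $|x_j|\le C\sqrt{p_t}$. Set
$$\Lambda_t^A:=1_{A_t}1_{\{p_t\le p_0\}}\Big(h_d(N_t)-\sum_{j<d}x_jh_j(N_t)\Big).$$
The linear system gives the required orthogonality, and the pointwise bound is immediate. The last bound follows from Hölder's inequality, since $\mathbb Ep_t=\mathbb P(A^c_t)$ and $\mathbb P(p_t>p_0)\le\mathbb P(A_t^c)/p_0$. ∎

By martingale representation in $\bar{\mathbb G}$, every fee can be written as
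$$\xi=\mathbb E[\xi|\sigma(P)]+\int_0^T\gamma_t\,dZ_t,\tag{6}$$
with a $\bar{\mathbb G}$-progressive $\gamma$. This is a commission per share that may depend on future prices. For an interval $I'$, put $k(I'):=\epsilon\|\gamma\|_{2,I'}$. The sum of $k(I')^2$ over nonoverlapping intervals is at most $\operatorname{Var}\xi$.

For the rest of this section, let $K\ge1$, $\operatorname{Var}\xi\le K^2$, and $I:=[T-u,T]$ with $0<u<\min(T,1)$. Define
$$q:=q(-\xi,G),\qquad r:=q+\lambda G,\qquad \bar r_t:=\mathbb E[r_t|\mathcal G_t],\qquad D:=r-\bar r.$$
The process $r$ is the error in the client's incentives, because
$$\pi^\xi=\Pi(G/2\phi+r/2\phi_a).\tag{7}$$
Since $q(c,G)=0$ for every constant $c$, Lemma 1 gives $\|r\|_{\mathbb H^2}\le CK$.

**Lemma 5.** *Let $\Lambda$ be a test process of order $d$ that vanishes outside an interval $I'\subset I$, and let $\Gamma:=\int_0^\cdot\Lambda\,dZ$. Then*
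$$\epsilon\,\Big|\mathbb E\int_I\Lambda_tq_t\,dt\Big|\le\big(k(I')+CK\sqrt u\big)\|\rho^d\Lambda\|_{2,I}+C\,\mathbb E\int_I|\Gamma_t|(|G_t|+|D_t|)\,dt.$$

*Proof.* The random variable $\xi':=\int_IH(\bar r_t)dt$ is a fee, and $\|\xi'\|_2\le CK\sqrt u$. Multiply (3) by $\Gamma_T$ and take expectations. As $\Gamma$ is a martingale that vanishes before $T-u$, we obtain
$$\epsilon^2\,\mathbb E\int_I\Lambda_tq_t\,dt=\mathbb E[(\xi'-\xi)\Gamma_T]+\mathbb E\int_I\Gamma_t\big(H(G_t+q_t)-H(\bar r_t)\big)dt.$$
For the last term, use the Lipschitz property of $H$ and $G+q-\bar r=(1-\lambda)G+D$. By (6), the Itô isometry in $\bar{\mathbb F}$, and Lemma 3,
$$|\mathbb E[\xi\Gamma_T]|=\epsilon^2\Big|\mathbb E\int_{I'}\gamma_t\,\mathbb E[\Lambda_t|\bar{\mathcal G}_t]\,dt\Big|\le\epsilon\,k(I')\|\rho^d\Lambda\|_{2,I}.\tag{8}$$
The same bound holds for $\xi'$, with $\|\xi'\|_2$ in place of $k(I')$. ∎

### 3.1 The variance needed near the terminal time

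Define
$$\hat\mu_d:=\mathbb E\big[\mu(W_T)h_d(W_T/\sqrt T)\big],\qquad c_d:=\epsilon^2\lambda^2\hat\mu_d^2\,(\sigma^2/T)^d.$$

**Proposition 1.** *Let $d\ge3$, $\hat\mu_d\ne0$ and $\eta\in(0,1/2)$. There exist $u_0,C>0$ with the following property. If $u\le u_0$, $1\le K\le u^{-d}$, $\operatorname{Var}\xi\le K^2$, and*
$$\Delta(\xi)\le u^{2+\eta}\min(u,K^{-2}),\tag{9}$$
*then the interval $I':=[T-u,T-u/2]$ satisfies*
$$k(I')+CK\sqrt u\ \ge\ (1-\eta)\sqrt{c_d\log2}\;u^{(3-d)/2}.\tag{10}$$

*Proof.* All $o(1)$ terms refer to $u\to0$ and are uniform in $K$ and $\xi$.

*Step 1: the error $r$ is small in measure.* Let $\beta:=\mathbb E\int_I\min(r_t^2,1)dt$ and $X:=\int_0^T(\pi^\xi_t-\pi_t^*)^2dt$. The variable $X$ is bounded by a constant, and $\mathbb E^{\pi^\xi}X\le\Delta(\xi)/\phi$ by (5). Hölder's inequality gives $\mathbb EX\le C\Delta(\xi)^{1-1/m}$ for any fixed $m>1$.

On the event $\{G_t/2\phi\in[L/2,U/2]\}$, formula (7) gives $\min(|r_t|,1)\le C|\pi_t^\xi-\pi_t^*|$. For $t\in I$, the complement of this event has probability at most $Cu^m$, by (1). Thus $\beta\le C(\Delta(\xi)^{1-1/m}+u^m)$. The right-hand side of (9) is at least $u^{3+2d}$. Taking $m\ge2(3+2d)/\eta$, we get
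$$\beta\le Cu^{3+\eta/2},\qquad K^2\beta\le Cu^{2+\eta/2}.\tag{11}$$

*Step 2: an $L^2$ bound on $D$.* The process $D1_I$ is a test process of order one, and
$$\mathbb E\int_ID_tq_t\,dt=\|D\|_{2,I}^2-\lambda\,\mathbb E\int_ID_tG_t\,dt.$$
Apply Lemma 5 on the interval $I$, using $k(I)\le K$, $\rho\le C\sqrt u$, $\|G\|_{2,I}\le Cu^{3/2}$ and $\|\Gamma_t\|_2\le\epsilon\|D\|_{2,I}$. This gives
$$\|D\|_{2,I}^2\le C\|D\|_{2,I}\big(K\sqrt u+u^{3/2}+\sqrt u\,\|D\|_{2,I}\big).$$
For small $u$, it follows that $\|D\|_{2,I}\le CK\sqrt u$.

*Step 3: an $L^1$ bound on $D$.* Let $A_t:=\{|r_t|\le1\}$, so that $\int_I\mathbb P(A_t^c)dt\le\beta$. Since $\mathbb E[D_t|\mathcal G_t]=0$,
$$\bar r_t\,\mathbb P(A_t|\mathcal G_t)=\mathbb E\big[r_t1_{A_t}+D_t1_{A_t^c}\,\big|\,\mathcal G_t\big].$$
Together with $|D|\le|r|1_A+|\bar r|1_A+|D|1_{A^c}$, this yields $\mathbb E|D_t|\le2\mathbb E[|r_t|1_{A_t}]+2\mathbb E[|D_t|1_{A^c_t}]$. By the Cauchy-Schwarz inequality, Step 2 and (11),
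$$\|D\|_{1,I}\le2\sqrt{u\beta}+2\sqrt\beta\,\|D\|_{2,I}\le CK\sqrt{u\beta}\le Cu^{3/2+\eta/4}.$$

*Step 4: the test process and the error term.* Take $\Lambda_t:=(T-t)^{-2}\Lambda^A_t1_{I'}(t)$, with $\Lambda^A$ from Lemma 4. The Burkholder-Davis-Gundy inequality gives $\|\Gamma_t\|_m\le Cu^{-3/2}$ for every fixed $m$. Hence $\mathbb E\int_I|\Gamma_tG_t|dt\le C\sqrt u$.

Next, split $\Gamma$ at the level $b:=u^{-3/2-\eta/8}$ and use $\|\Gamma_t1_{\{|\Gamma_t|>b\}}\|_2\le b^{-m}\|\Gamma_t\|_{2m+2}^{m+1}$. Then
$$\mathbb E\int_I|\Gamma_tD_t|\,dt\le b\|D\|_{1,I}+\|D\|_{2,I}\,\|\Gamma1_{\{|\Gamma|>b\}}\|_{2,I}\le Cu^{\eta/8}+CKu^{-1/2+m\eta/8}.$$
For large $m$ this is $o(1)$, because $K\le u^{-d}$. So the last term in Lemma 5 is $o(1)$.

*Step 5: the main terms.* As $\Lambda$ vanishes outside $A$, (11) gives
$$\Big|\mathbb E\int_I\Lambda_tr_t\,dt\Big|\le Cu^{-3/2}\sqrt\beta=o(1).$$
By Lemma 4 and Jensen's inequality,
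$$u^{-1}\|\Lambda^A-h_d(N)\|_{2,I'}^2\le C\sqrt{\beta/u}=o(1).\tag{12}$$
As $t\to T$,
$$\frac{\mathbb E[h_d(N_t)G_t]}{T-t}=\mathbb E\Big[\frac{h_d(N_t)}{T-t}\int_t^T\mu(W_s)ds\Big]\longrightarrow\mathbb E[h_d(N_T)\mu(W_T)]=(v_T/T)^{d/2}\hat\mu_d.$$
The last equality is Mehler's formula, since $N_T$ and $W_T$ have correlation $\sqrt{v_T/T}$. Now use $q=r-\lambda G$, (1), (12) and $\int_{I'}(T-t)^{-1}dt=\log2$ to get
$$\mathbb E\int_I\Lambda_tq_t\,dt=-\lambda(v_T/T)^{d/2}\hat\mu_d\log2+o(1).$$
Since $(T-t)^{d-3}\le u^{d-3}$ on $I'$, (12) also gives
$$\|\rho^d\Lambda\|_{2,I}^2\le(v_T/\sigma^2)^d\,u^{d-3}\,(\log2+o(1)).$$
Substituting the last two displays into Lemma 5 proves (10). ∎

For $4\le d<\infty$ put $\alpha_d:=2+4/(d-3)$, and put $\alpha_\infty:=2$.

**Theorem 1.** *Under Assumption 1, the following hold as $K\to\infty$.*

*(a) If $\hat\mu_d\neq0$ for an integer $d\ge4$, then $\ell(K)\ge K^{-\alpha_d-o(1)}$.*

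*(b) If $\hat\mu_3\ne0$, then $\ell(K)\ge\exp(-(3/c_3+o(1))K^2)$.*

*Proof.* Fix $\eta\in(0,1/2)$, and consider a fee with $\operatorname{Var}\xi\le K^2$.

(a) Let $u:=cK^{-2/(d-3)}$, where the constant $c\in(0,1)$ is so small that the right-hand side of (10) exceeds $2K$. For large $K$ we have $u\le u_0$ and $K\le u^{-d}$, and the left-hand side of (10) is at most $2K$. So (9) must fail. Since $u\ge cK^{-2}$, we obtain $\Delta(\xi)\ge cu^{2+\eta}K^{-2}$. The claim follows because $\eta$ is arbitrary.

(b) For large $K$, Proposition 1 applies to every $u=2^{-j}$ with $\Delta(\xi)^{1/(3+\eta)}\le u\le K^{-3}$. For these $u$ we have $K\sqrt u\le K^{-1/2}$, so that $k(I')^2\ge(1-2\eta)^2c_3\log2$. The intervals $I'$ do not overlap, so there are only finitely many of them. Hence $\Delta(\xi)>0$, and counting the intervals gives
$$K^2\ge(1-2\eta)^2c_3\Big(\frac{\log(1/\Delta(\xi))}{3+\eta}-3\log K-\log2\Big).$$
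The claim follows because $\eta$ is arbitrary. ∎

## 4 Fees that match the lower bound

We use fees of the form $\xi=\int_0^T\gamma\,dZ$, with a square integrable $\bar{\mathbb G}$-progressive $\gamma$. Put $y_t:=\mathbb E[\gamma_t|\mathcal F_t]$. The Itô isometry in $\bar{\mathbb F}$ gives
$$\mathbb E^\pi\xi=\mathbb E\int_0^TM_t^\pi\pi_t\gamma_t\,dt=\mathbb E^\pi\int_0^T\pi_ty_t\,dt.$$
By Lemma 1, the client's response is therefore
$$\pi^\xi=\Pi\Big(\frac{F+q(0,F)}{2\phi_a}\Big),\qquad F:=G-y.\tag{13}$$

The broker estimates $W_t$ by $\hat W_t:=(P_T-P_t)/(T-t)$. The error $\hat W_t-W_t$ is centered Gaussian and independent of $\mathcal F_t$, with variance $\tau_t:=\sigma^2/(T-t)+(T-t)/3$.

Suppose first that $\mu$ is a polynomial of degree $d$ with leading coefficient $a$. Then $g(t,\cdot)$ is a polynomial of degree $d$, with coefficients $O(T-t)$ and leading coefficient $a(T-t)$. Define
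$$\hat G_t:=\sum_{i\ge0}\frac{(-\tau_t/2)^i}{i!}\,\partial_w^{2i}g(t,\hat W_t)=\sum_{j=0}^d\frac{\tau_t^{j/2}}{\sqrt{j!}}\,\partial_w^jg(t,W_t)\,h_j\Big(\frac{\hat W_t-W_t}{\sqrt{\tau_t}}\Big).$$
The equality follows from Taylor's formula and $e^{-\partial^2/2}x^j=\sqrt{j!}\,h_j(x)$. The first expression shows that $\hat G$ depends only on prices. The second shows that
$$\mathbb E[\hat G_t|\mathcal F_t]=G_t,\qquad\|\hat G_t\|_m\le C(T-t)^{1-d/2},\tag{14}$$
and, for $d=3$, that $\mathbb E\hat G_t^2=6a^2\sigma^6/(T-t)+O(1)$.

Consider the fee
$$\xi^u:=\lambda\int_0^{T-u}\hat G_t\,dZ_t.$$
Its process $F$ depends only on $W$, so $q(0,F)=0$. By (13), the client uses $\pi^*$ before $T-u$ and $\Pi(G/2\phi_a)$ afterwards. Thus (1) and (5) give
$$\Delta(\xi^u)\le Cu^3.\tag{15}$$

To do better, we add audits after $T-u$. During an audit the client is paid a large multiple of $\hat W_t-\theta$ per share bought, so he essentially trades at rate $U$ or $L$ according to the sign of $W_t-\theta$. His gain is nearly proportional to $H_0(W_t-\theta)$, where
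$$H_0(y):=\max(Ly,Uy),\qquad|H-H_0|\le C.$$
This is a nonlinear function of the signal, although the commission uses only the linear estimate $\hat W$. Mixing the thresholds $\theta$ reproduces $\mu$.

**Lemma 6.** *There is $\nu>0$ such that, for every $R\ge2$, there exist Borel maps $\theta:[0,1)\to[-R,R]$ and $\varsigma:[0,1)\to[-1,1]$ with*
$$\mu(w)=R^\nu\int_0^1\varsigma(x)H_0(w-\theta(x))\,dx,\qquad|w|\le R.$$

*Proof.* By Assumption 1, $\mu''$ is a signed measure whose total variation on $(-R,R)$ grows polynomially in $R$. Since $H_0''=(U-L)\delta_0$, the function
$$\mu(w)-\frac1{U-L}\int_{(-R,R)}H_0(w-\theta)\,\mu''(d\theta)$$
is affine on $[-R,R]$, and it is bounded there by a polynomial in $R$. On this interval, $H_0(w+R)=U(w+R)$ and $H_0(w-R)=L(w-R)$ span the affine functions. Hence $\mu(w)=\int H_0(w-\theta)\kappa(d\theta)$ for $|w|\le R$, where $\kappa$ is a signed measure on $[-R,R]$ of total variation $\|\kappa\|\le R^\nu$. Take for $\theta$ the quantile function of $|\kappa|/\|\kappa\|$, and put $\varsigma:=R^{-\nu}\|\kappa\|\,(d\kappa/d|\kappa|)\circ\theta$. If $\kappa=0$, take $\varsigma=0$. ∎

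**Theorem 2.** *Let Assumption 1 hold, and let $d=\deg\mu$.*

*(a) If $d\le2$, then $\xi^0$ is a fee and $\Delta(\xi^0)=0$.*

*(b) If $d=3$, then $\ell(K)\le C\exp(-3K^2/c_3)$ for large $K$.*

*(c) If $4\le d\le\infty$, then $\ell_b(K)\le K^{-\alpha_d+o(1)}$ as $K\to\infty$.*

*Proof.* Part (a) follows from (14) and (15) with $u=0$. If $d=3$, then $\hat\mu_3^2=6a^2T^3$, so that $c_3=6\epsilon^2\lambda^2a^2\sigma^6$. Therefore $\operatorname{Var}\xi^u=c_3\log(1/u)+O(1)$, and (15) gives (b). We turn to (c).

*Step 1: the fee.* Let $K$ be large. If $d<\infty$, put $u:=K^{-2/(d-3)}$. If $d=\infty$, put $u:=T$ and $\xi^u:=0$. Let
$$p:=u/K^2,\qquad R:=\log K,\qquad I:=[T-u,T],\qquad\zeta_t:=Z_t-Z_{T-u}.$$
Then $pu$ is a constant multiple of $K^{-\alpha_d}$. For an integer $n$, let $x_t:=\{nt\}/p$, where the braces denote the fractional part. Audits take place on the deterministic set
$$S:=\{t\in[T-u,T-pu]:\ x_t<1\}.$$
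With $\theta,\varsigma$ from Lemma 6, define, for $t\in S$, the stake
$$b_t:=\frac{\lambda R^\nu}{p}\big(R\sqrt u-\varsigma(x_t)\zeta_t\big)^+.$$
The fee is
$$\xi:=\xi^u-\int_Sb_t\big(\hat W_t-\theta(x_t)\big)\,dZ_t.$$

We choose $n$ large after $K$ is fixed, using an elementary averaging fact. If $\psi(t,x)$ is bounded, Borel, and continuous in $t$ uniformly in $x$, then $\int\psi(t,\{nt\})dt\to\iint\psi(t,x)\,dx\,dt$ on every compact time interval, with $x$ ranging over $[0,1]$. In particular, for large $n$,
$$|S|\le2pu,\qquad\int_S\frac{dt}{T-t}\le2p\log(1/p).$$

*Step 2: its size.* Fix $m\ge2$. On $S$,
$$\|b_t(\hat W_t-\theta(x_t))\|_m\le CR^{\nu+2}\sqrt u\,p^{-1}(T-t)^{-1/2}.$$
By the Burkholder-Davis-Gundy and Minkowski inequalities, $\|\int\gamma\,dZ\|_m^2\le C\int\|\gamma_t\|_m^2dt$. For $d<\infty$, this and (14) give $\|\xi^u\|_m^2\le Cu^{3-d}=CK^2$. In all cases,
$$\|\xi\|_m^2\le CK^2+CR^{2\nu+4}\,\frac up\log\frac1p\le CK^2(\log K)^{2\nu+5}.\tag{16}$$

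*Step 3: the client's response.* We show that $q(0,F)$ is close to $q^*:=-\lambda G1_I$. By construction,
$$F_t+q_t^*=(1-\lambda)G_t+1_S(t)\,b_t(W_t-\theta(x_t))\quad\text{for a.e. }t.\tag{17}$$
Define
$$\Theta:=\lambda R^{\nu+1}\sqrt u\int_{T-u}^{T-pu}\!\int_0^1H_0(W_t-\theta(x))\,dx\,dt,$$
$$\chi:=\Theta-\lambda\int_I\zeta_t\mu(W_t)\,dt-\int_0^T\big(H(F_t+q_t^*)-H((1-\lambda)G_t)\big)dt.$$
Both $\Theta$ and $\int_0^TH((1-\lambda)G_t)dt$ are functions of $W$, so they belong to $\mathcal N$. Together with (2), this shows that $q^*$ satisfies (3) for the data $(\chi,F)$. Lemma 1 gives
$$\|q(0,F)-q^*\|_{\mathbb H^2}\le C\|\chi\|_2.$$

By (17) and the positive homogeneity of $H_0$, the last integral in $\chi$ equals $\int_Sb_tH_0(W_t-\theta(x_t))dt$, up to an error of at most $C\int_S(1+|G_t|)dt$. As $n\to\infty$,
$$\int_Sb_tH_0(W_t-\theta(x_t))\,dt\longrightarrow Y:=\lambda R^\nu\int_{T-u}^{T-pu}\!\int_0^1\big(R\sqrt u-\varsigma(x)\zeta_t\big)^+H_0(W_t-\theta(x))\,dx\,dt.$$
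The convergence is pathwise by averaging, and it holds in $L^2$ by dominated convergence.

Let $\Omega_R:=\{\sup_I|W|\le R,\ \sup_I|\zeta|\le R\sqrt u\}$. On this event the positive part can be dropped, and Lemma 6 gives
$$Y=\Theta-\lambda\int_{T-u}^{T-pu}\zeta_t\mu(W_t)\,dt.$$
Both sides have $L^4$ norm at most $CR^{\nu+2}$, and $\mathbb P(\Omega_R^c)\le Ce^{-R^2/C}$. The remaining integral $\int_{T-pu}^T\zeta_t\mu(W_t)dt$ has $L^2$ norm at most $Cpu$. Therefore
$$\limsup_{n\to\infty}\|\chi\|_2\le Cpu+CR^{\nu+2}e^{-R^2/C}\le Cpu,$$
where the last inequality uses $R=\log K$. Fix $n$ so large that $\|\chi\|_2\le Cpu$.

Outside $S$, (13) and (17) give $\pi^\xi=\Pi(G/2\phi+(q(0,F)-q^*)/2\phi_a)$. By (5) and the Cauchy-Schwarz inequality,
$$\Delta(\xi)\le C|S|+C\,\mathbb E^{\pi^\xi}\!\int_0^T|q_t(0,F)-q_t^*|\,dt\le Cpu\le CK^{-\alpha_d}.$$

*Step 4: a bounded Lipschitz fee.* Fix $\eta>0$. By (16) with a large $m$, truncating $\xi$ at $\pm K^{1+\eta}$ changes it by at most $K^{-6}$ in $L^2$, once $K$ is large. Bounded Lipschitz functions of $(P,Z)$ are dense in $L^2(\mathcal G_T)$. So there is a Lipschitz fee $\xi'$ with $|\xi'|\le K^{1+\eta}$ and $\|\xi-\xi'\|_2\le2K^{-6}$. Since $\alpha_d\le6$, Lemma 2 gives $\Delta(\xi')\le CK^{-\alpha_d}$.

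The fee $\xi'+V_a(\xi')-R_a$ leaves the client exactly $R_a$, and it is bounded by $3K^{1+\eta}$ for large $K$. By (4), $\ell_b(3K^{1+\eta})\le CK^{-\alpha_d}$. This proves (c), as $\eta$ is arbitrary. ∎

## 5 Existence of an optimal fee and the cost of compactness

The two preceding sections combine into the main result.

**Theorem 3.** *Consider the model of Section 2 under Assumption 1, and let $d=\deg\mu$.*

1. *The supremum of $J_p$ over square integrable fees with $V_a\ge R_a$ equals $V^*$. It is attained if and only if $d\le2$, and in that case $\xi^0+V_a(\xi^0)-R_a$ is optimal.*

2. *If $d=3$ and $a$ is the leading coefficient of $\mu$, then*
$$\lim_{K\to\infty}\frac{\log\ell(K)}{K^2}=-\frac{1}{2\epsilon^2\lambda^2a^2\sigma^6}.$$

3. *If $4\le d\le\infty$, then*
$$\lim_{K\to\infty}\frac{\log\ell(K)}{\log K}=\lim_{K\to\infty}\frac{\log\ell_b(K)}{\log K}=-\alpha_d,$$
*where $\alpha_d=2+4/(d-3)$ and $\alpha_\infty=2$.*

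*Proof.* If $3\le d<\infty$, then $\hat\mu_d\ne0$. If $d=\infty$, then $\hat\mu_j\ne0$ for infinitely many $j$, because the Hermite polynomials are complete and $\mu$ is continuous. Since $\alpha_j\to2$ and $\ell\le\ell_b$, Theorems 1 and 2 give the second and third statements.

Theorem 2 shows that $\ell(K)\to0$ in all cases, so the supremum is $V^*$. If $d\le2$, it is attained by Theorem 2(a). If $d\ge3$, then $\ell(K)>0$ for all large $K$, so every fee has a positive loss. ∎

For $\mu(w)=w$ we have $\hat G_t=P_T-P_t$, and hence $\xi^0=\lambda\int_0^TZ_t\,dP_t$. In the model of [1], an optimal square integrable fee is thus a constant plus the share $\phi_p/(\phi_a+\phi_p)$ of the client's trading profit. This fee is a stochastic integral, and we make no claim about continuous optimal fees.

For $d\ge3$, the variances along every maximizing sequence tend to infinity. The two families of compact sets proposed in [1, Section 5] are bounded in $L^2(\mathbb P)$. They consist of bounded Hölder fees, and of polynomial fees with bounded degree and coefficients. Each such set therefore falls strictly short of $V^*$.

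For $d\ge4$, the set of Hölder fees bounded by $K$ loses at least $K^{-\alpha_d-o(1)}$, uniformly in the Hölder exponent and constant. For any exponent in $(0,1]$, this rate is attained once the Hölder constant is large enough in terms of $K$.

**Remark 2.** For $d\ge5$, the optimal rate requires a commission that depends on the inventory. Suppose that $\gamma$ in (6) depends only on $P$. Then $q_t=-\mathbb E[\gamma_t|\mathcal F_t]$, and the estimate (8) gives Lemma 5 without its error terms. Steps 2 and 3 in the proof of Proposition 1 are then unnecessary, and (9) can be weakened to $\Delta(\xi)\le u^{3+\eta}$. The proof of Theorem 1(a) now shows that such fees lose at least $K^{-6/(d-3)-o(1)}$ for finite $d$, which is the rate of $\xi^u$. If $\mu$ is not a polynomial, their loss is $K^{-o(1)}$, compared with $K^{-2+o(1)}$ for fees with audits.

## 6 Appendix

*Proof of Lemma 3.* The increments of $P$ after $t$ are functions of $W_t$ and of the increments of $(W,\tilde B)$ after $t$, and the latter are independent of $\mathcal F_t$. Therefore
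$$\mathbb E[\Lambda_t|\bar{\mathcal G}_t\vee\sigma(W_t)]=\mathbb E[\Lambda_t|\mathcal G_t\vee\sigma(N_t)]=\sum_{j\ge d}a_jh_j(N_t),$$
where the $a_j$ are $\mathcal G_t$-measurable and $\sum_j\mathbb Ea_j^2\le\mathbb E\Lambda_t^2$.

Write $\mathbb E[N_t|\bar{\mathcal G}_t]=\varrho N'$, with $\varrho\in[0,1]$ and $N'$ standard normal. By joint Gaussianity, $N'$ is independent of $\mathcal G_t$, and $N_t-\varrho N'$ is independent of $\bar{\mathcal G}_t$. Mehler's formula [7, Chapter 4] gives
$$\mathbb E[\Lambda_t|\bar{\mathcal G}_t]=\sum_{j\ge d}a_j\varrho^jh_j(N'),$$
and the $L^2$ norm of this sum is at most $\varrho^d\|\Lambda_t\|_2$.

It remains to check that $\varrho\le\rho_t$. The innovation process
$$B_s:=\tilde B_s+\frac1\sigma\int_0^s(W_{s'}-\bar W_{s'})\,ds'$$
is a Brownian motion that spans the same Gaussian space as $P$ [12]. The variable $N_t$ is uncorrelated with $Z$, with $B$ up to time $t$, and with the increments of $\tilde B$ after $t$. Projecting it on the increments of $B$ gives
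$$\varrho^2=\frac1{\sigma^2}\int_t^T\big(\mathbb E[N_t(W_s-\bar W_s)]\big)^2ds\le\frac1{\sigma^2}\int_t^Tv_s\,ds\le\rho_t^2.\qquad∎$$
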